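# The Exact Minimax Error of Continuous Diffusion for Categorical Data, with Application to the Optimality of FSQ Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous diffusion for categorical data generates token sequences by denoising their embeddings, so its quality depends on where the embeddings lie. Popov et al. (2026) argued from geometric proxies and experiments that Finite Scalar Quantization (FSQ) is the best choice. We study the generation error itself. For every codebook, all token frequencies and every number $K$ of network calls, we determine exactly the smallest per-token Kullback–Leibler error that any sampler can guarantee on long sequences, given a network with nearly optimal training loss. The answer is a variational formula involving a single token, and a simple bridge sampler attains it. We then prove that, for equal token frequencies and every $K$, FSQ is within a factor 20 of the best codebook of the same size and dimension. The factor tends to 1 for large bases and many steps. Binary FSQ is within a factor 8 of the best codebook in any dimension, while other codebooks can be worse by an unbounded factor. For unequal frequencies, a subset of the ternary FSQ grid is optimal up to a universal constant once the token entropy is at least one bit.

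## 1. Introduction

Diffusion models (Ho et al., 2020) are attractive for discrete data because they update all positions of a sequence at once. Continuous Diffusion for Categorical Data, or CDCD (Dieleman et al., 2022), embeds each token in $\mathbb R^n$, adds Gaussian noise, and trains a network to predict the clean token at every position. The designer must choose the set of embeddings, called the codebook, and would like to generate well with few network calls.

Popov et al. (2026) asked which codebook is best and proposed the regular grid used by FSQ (Mentzer et al., 2024). They proved that this grid locally maximizes an average nearest neighbour distance. They also conjectured that it maximizes the accuracy of predicting one equiprobable token, and proved this in dimension one. In their text-to-speech experiments FSQ beats a perturbed grid, most clearly when the number of steps is small. Neither criterion, however, involves the number of steps or the dependence between positions, and neither is shown to control the law of the generated sequence.

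We formulate the question directly. The data is a long sequence with arbitrary dependence between positions. The network is any function whose cross-entropy is nearly minimal. The sampler is any algorithm that calls the network $K$ times. We measure a codebook by the best per-token Kullback–Leibler (KL) error that can be guaranteed under these conditions.

We make three contributions.

1. We give an exact formula for this minimax error and identify a sampler that attains it, for every codebook and every $K$ (Theorem 4.1).
2. We express the error, up to universal constants, through the information that the codebook releases in each octave of signal-to-noise ratio (Theorem 4.2).
3. We prove that FSQ is optimal up to a universal constant, and asymptotically optimal for large bases (Corollary 4.5). We also treat unequal token frequencies (Theorem 4.6), which Popov et al. left open for their accuracy criterion.

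Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives examples of inefficient codebooks, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2. Related Work

### 2.1. Embeddings for Categorical Diffusion

Existing models use learned embeddings (Dieleman et al., 2022), binary vectors (Chen et al., 2023) or one-hot vectors. Davis et al. (2026) compare learned and one-hot geometries experimentally. Our question comes from Popov et al. (2026). We use a different criterion and do not rely on their Best Accuracy Hypothesis.

### 2.2. Guarantees for Particular Samplers

Benton et al. (2024), Aghapour et al. (2026) and Wainwright (2026) bound the discretization error of Gaussian diffusion samplers in terms of dimension, entropy or the denoising error curve. Chen and Wang (2026) give step bounds and separations for several types of diffusion language models. For masked diffusion, error formulas and optimal schedules appear in Chen et al. (2025) and Lavenant and Zanella (2025).

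The sampler that we prove optimal is not new. It is the marginal-conditioned bridge sampler of Azangulov and Zhang (2026), and the same kind of update is used in Bayesian flow networks (Graves et al., 2023). Azangulov and Zhang compute its path-space error for one-hot embeddings and show that this is at most the error of the usual posterior-mean sampler. The first part of our Appendix A is a version of their computation. What we add is the reduction to one token and a matching lower bound against all algorithms.

### 2.3. Lower Bounds for Arbitrary Samplers

Xun and Price (2026) proved that $\widetilde\Omega(\sqrt d)$ score queries are needed in dimension $d$. They hide a random code and use a network that is uninformative away from typical inputs. We borrow both ideas. Later papers strengthen their bound (arXiv:2612.27482; arXiv:2612.31494) or treat parallel queries (Kou and Wang, 2026). These works study the order of the query complexity over general classes of distributions. To our knowledge, the exact error for a prescribed codebook has not been determined before.

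Our construction also uses standard tools of information theory: random binning (Slepian and Wolf, 1973), soft covering (Wyner, 1975), and the separation of a symbol's own observation from extrinsic information (Méasson et al., 2009).

## 3. Background

### 3.1. Continuous Diffusion for Categorical Data

A codebook is a set $E\subset\mathbb R^n$ of $V\ge2$ distinct points, which we identify with tokens. Let $p$ be a probability vector on $E$ with positive entries and entropy $H$. Logarithms are natural.

The forward diffusion turns a token $X$ into $\alpha_tX+\sigma_tG$, with $G$ standard normal. Multiplying by $\alpha_t/\sigma_t^2$ and using the signal-to-noise ratio $s=\alpha_t^2/\sigma_t^2$ as time gives
$$Z_s=sX+B_s,$$
where $B$ is a standard Brownian motion independent of $X$. Generation runs from $Z_0=0$ to $Z_\infty:=X$. The value $Z_s$ is sufficient for $X$ given the path up to time $s$.

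Write $\operatorname{mmse}(X\mid\cdot)=\mathbb E\|X-\mathbb E[X\mid\cdot]\|^2$. For $X\sim p$ put
$$m(s)=\operatorname{mmse}(X\mid Z_s),\qquad h(s)=H(X\mid Z_s).$$
Both functions are continuous and decrease to zero.

We use two known facts. Let $\mathcal G$ be any side information such that $B$ is independent of $(X,\mathcal G)$, and let $m_{\mathcal G}(s)=\operatorname{mmse}(X\mid\mathcal G,Z_s)$. The I-MMSE identity (Guo et al., 2005) states that
$$H(X\mid\mathcal G,Z_a)-H(X\mid\mathcal G,Z_b)=\frac12\int_a^bm_{\mathcal G}(s)\,ds,\qquad 0\le a\le b\le\infty.\tag{1}$$
The formula for the derivative of the MMSE (Payaró and Palomar, 2009), followed by Cauchy–Schwarz, gives
$$-m_{\mathcal G}'(s)=\mathbb E\operatorname{tr}\big[\operatorname{Cov}(X\mid\mathcal G,Z_s)^2\big]\ge m_{\mathcal G}(s)^2/n.\tag{2}$$

A data sequence $\mathbf X=(X_1,\dots,X_N)$ has a law $P$ on $E^N$. Its positions receive independent noise, which defines $\mathbf Z_s=(Z_{s,1},\dots,Z_{s,N})$. We say that $P$ *has frequencies* $p$ if the average of its $N$ marginals is $p$.

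A *network* $Q$ is a measurable map that takes $(\mathbf z,s)$ to $N$ distributions $Q_i(\cdot\mid\mathbf z,s)$ on $E$. Its excess cross-entropy per token is
$$\mathcal L_s=\frac1N\sum_{i=1}^N\mathbb E\,KL\big(\operatorname{Law}(X_i\mid\mathbf Z_s)\,\|\,Q_i(\cdot\mid\mathbf Z_s,s)\big),\qquad\mathcal L=\int\mathcal L_s\,\nu(ds).$$
Here $\nu$ is the training distribution of noise levels. It can be any fixed probability measure on $(0,\infty)$ that gives positive mass to every open interval. Thus $\mathcal L$ is the CDCD training loss minus its minimum.

### 3.2. Finite Scalar Quantization

The base-$q$ FSQ codebook $F_{q,n}$ is the $n$-fold product of $q$ equally spaced numbers, so $V=q^n$. The cases studied by Popov et al. are $\{-1,1\}^n$ and $\{-1,0,1\}^n$.

### 3.3. Samplers and Minimax Error

A *$K$-step sampler*, where $K\ge1$, is a randomized algorithm that knows $E$, $p$ and $N$. It calls the network at most $K$ times, at adaptively chosen inputs $(\mathbf z,s)\in\mathbb R^{nN}\times(0,\infty)$, and outputs an element of $E^N$. Its computation is unrestricted. Denote the law of its output by $\hat P$, and define
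$$\mathcal R_K(E,p)=\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\ \inf_{K\text{-step samplers}}\ \sup_{P,Q}\ \frac1NKL(P\,\|\,\hat P).\tag{3}$$
The supremum is over laws $P$ with frequencies $p$ and networks $Q$ with $\mathcal L\le\eta$. So $\mathcal R_K$ is the excess log-perplexity that remains, in the worst case, however small a positive training error is.

A *schedule* is a set $S=\{s_1<\dots<s_k\}\subset(0,\infty)$ with $k\le K$. Put $s_0=0$ and $s_{k+1}=\infty$. The *bridge sampler* starts from $\mathbf z_0=0$ and does the following for $j=0,\dots,k$.

- It draws tokens $\hat X_i\sim Q_i(\cdot\mid\mathbf z_j,s_j)$ independently. For $j=0$ it uses $p$ and makes no call.
- If $j<k$, it sets $\mathbf z_{j+1}=\mathbf z_j+(s_{j+1}-s_j)\hat{\mathbf X}+\sqrt{s_{j+1}-s_j}\,\mathbf G$, with fresh standard normal $\mathbf G$. If $j=k$, it outputs $\hat{\mathbf X}$.

Each update follows the reverse diffusion bridge of Popov et al. (2026, Lemma 4.1) towards the tokens just drawn.

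## 4. Minimax Optimality of the FSQ Method

### 4.1. The Exact Error

As the noise decreases, the rest of a sequence reveals more and more about a given token. We describe this by a *context*: an increasing family of $\sigma$-fields $\mathcal U=(\mathcal U_t)_{t\ge0}$, defined jointly with one token $X\sim p$. We require that $\mathcal U_0$ is trivial and that $B$ is independent of $X$ and the whole family taken together. Put
$$M(t,s)=\operatorname{mmse}(X\mid\mathcal U_t,Z_s).$$
This function is nonincreasing in both arguments, and $M(0,s)=m(s)$.

For a schedule $S$, let $s^-$ be the largest point of $S\cup\{0\}$ that is at most $s$. Define
$$J(\mathcal U,S)=\frac12\int_0^\infty\big[M(s^-,s)-M(s,s)\big]\,ds.\tag{4}$$
This is the cost of refreshing the context only at the points of $S$. The integrand lies in $[0,m(s)]$, so $0\le J\le H$.

**Theorem 4.1.** *For every $E$, $p$ and $K$,*
$$\mathcal R_K(E,p)=\sup_{\mathcal U}\ \inf_{|S|\le K}\ J(\mathcal U,S).\tag{5}$$
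*The bridge sampler with a randomized schedule attains this value in the limit (3). The lower bound holds for every fixed $\eta>0$ with $\liminf$ in place of $\limsup$. It holds even for samplers that make $e^{o(N)}$ calls, provided they use at most $K$ distinct noise levels.*

The upper bound is proved in Appendix A. The lower bound, in Appendix B, is the main technical step. We turn an arbitrary context into a data distribution described by a sparse random tree. Each depth of the tree becomes decodable at its own noise level. A sampler that passes this level without calling the network must guess a branch, and it succeeds with exponentially small probability. The exponents of these guesses add up to exactly (4).

By (5), $\mathcal R_K$ does not depend on $\nu$. It is also invariant under translations, rotations and rescaling of $E$. We can therefore compare codebooks without any constraint on their norms.

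### 4.2. Latent Space Geometry

For $j\in\mathbb Z$, let $I_j=h(2^j)-h(2^{j+1})$ be the information about a token that is released in the $j$-th octave. These numbers sum to $H$. Define
$$\Gamma_K(E,p)=\inf\Big\{\sum_j\frac{I_j}{1+k_j}\ :\ k_j\in[0,\infty),\ \sum_jk_j\le K\Big\}.$$

**Theorem 4.2.** *For every $E$, $p$ and $K$,*
$$\Gamma_K(E,p)/1600\le\mathcal R_K(E,p)\le8\,\Gamma_K(E,p).$$
*Moreover, $K\,\Gamma_K\to\big(\sum_j\sqrt{I_j}\big)^2$ as $K\to\infty$.*

The proof is in Appendix C. A good codebook should thus release its information in few octaves. The dimension limits how well this can be done, because $m(s)\le n/s$ gives $I_j\le\frac n2\log2$. The next theorem, proved in Appendix D, gives both obstructions with sharp constants.

**Theorem 4.3.** *For every $E\subset\mathbb R^n$, every $p$ and every $K$,*
$$\mathcal R_K(E,p)\ge\max\left\{\frac H{2(K+1)},\ \ \frac{n(K+1)}2\log\cosh\frac H{n(K+1)}\right\}.\tag{6}$$

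For large $K$ the two terms are asymptotic to $H/(2K)$ and $H^2/(4nK)$.

### 4.3. FSQ Codebooks

**Theorem 4.4.** *The following bounds hold for all $p$ and $K$.*

*(a) For every base $q\ge2$,* $\ \mathcal R_K(F_{q,n},p)\le\dfrac{n(\log q+5)^2}{4K}$.

*(b) For base 2,* $\ \mathcal R_K(F_{2,n},p)\le\dfrac{2n}K$.

*(c) For the one-hot codebook in $\mathbb R^V$,* $\ \mathcal R_K\le(1+o(1))\dfrac{\log V}{2K}$ *as $V\to\infty$, uniformly in $p$ and $K$.*

Parts (a) and (c) show that neither constant in (6) can be improved. Comparing Theorems 4.3 and 4.4 gives our answer to the question of Popov et al.

**Corollary 4.5 (Optimality of FSQ).** *Let $V=q^n$ and let $p$ be uniform. For every $q$, $n$ and $K$,*
$$\mathcal R_K(F_{q,n},p)\le20\inf_{E\subset\mathbb R^n,\ |E|=V}\mathcal R_K(E,p).$$
*The factor 20 can be replaced by $1+o(1)$, uniformly in $n$, when $q\to\infty$ and $K/\log q\to\infty$. For $q=2$ and $q=3$ the infimum can be taken over codebooks of all dimensions, with factors 8 and 20 respectively.*

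Binary and ternary FSQ are also economical in dimension. By (6), any codebook with $\mathcal R_K\le C\log V/K$ for uniform $p$ and all $K$ must have $n\ge\log V/(4C)$.

### 4.4. Unequal Token Frequencies

When $H$ is much smaller than $\log V$, we adapt the assignment of tokens to grid points. Number the tokens so that $p_1\ge p_2\ge\cdots$. If $k$ has binary expansion $1b_1\dots b_\ell$, embed token $k$ as
$$(2b_1-1,\dots,2b_\ell-1,0,\dots,0)\in\{-1,0,1\}^{\lfloor\log_2V\rfloor}.$$
Call this subset of the ternary FSQ grid $F^{\rm rank}$. It depends only on the order of the frequencies.

**Theorem 4.6.** *For every $p$ and $K$,*
$$\mathcal R_K(F^{\rm rank},p)\le\frac{128}K\Big(1+\frac H{\log2}\Big).$$
*Hence, if $H\ge\log2$, this codebook is optimal up to a universal constant among codebooks of all dimensions.*

Appendix E proves the results of Sections 4.3 and 4.4.

## 5. Examples

Optimality up to a constant is informative only if other codebooks can be much worse. We give two examples with uniform $p$. Let $c_0>0$ be the value of $I_0$ for a uniform sign $X=\pm1$. By Cauchy–Schwarz, if $r$ of the numbers $I_j$ are at least $c$, then $\Gamma_K\ge cr^2/(r+K)$.

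**Residual layers.** Let $E=\prod_{i=0}^{n-1}\{\pm2^{-i}\}$, a simple model of a quantizer whose successive layers shrink. It has the same size and dimension as $F_{2,n}$. Coordinate $i$ contributes $c_0$ to $I_{2i}$, so
$$\mathcal R_K\ge\frac{c_0n^2}{1600(n+K)}.$$
A small error $\delta$ requires of order $n^2/\delta$ calls, whatever the sampler. Binary FSQ needs at most $\lceil2n/\delta\rceil$.

**Geometric spacing.** Let $E=\{2^{-1},\dots,2^{-V}\}\subset\mathbb R$ with $V$ even. Revealing which pair $\{2^{1-2i},2^{-2i}\}$ contains $X$ can only decrease $m$. By (1), $I_{4i+2}\ge2c_0/V$ for $1\le i\le V/2$. A small error $\delta$ therefore requires at least of order $V/\delta$ calls. For $V$ equally spaced points, order $\log^2V/\delta$ calls suffice.

## 6. Conclusion

We determined the minimax error of $K$-step generation in CDCD for every codebook. The bridge sampler attains it, and FSQ minimizes it up to a universal factor that tends to one for large bases and many steps. The exact minimizer for a given size and dimension remains unknown.

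The results are worst-case statements about long sequences. The lower bound uses the freedom that a small positive training error leaves to the network, and we make no claim about networks that are exact on every input. Self-conditioning, position-dependent noise levels and distilled samplers use different interfaces and are not covered. Our criterion also leaves out the difficulty of learning. In particular, it does not explain the degradation that Popov et al. observed after permuting token ids.

## Impact Statement

This work is theoretical and releases no model or data.

## References

Aghapour, A., Bayraktar, E., and Zhang, Z. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.

Azangulov, I. and Zhang, L. Sampling from flow language models via marginal-conditioned bridges. arXiv:2605.13681, 2026.

Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

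Chen, S., Cong, K., and Li, J. Optimal inference schedules for masked diffusion models. Preprint, 2025.

Chen, S. and Wang, L. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

Chen, T., Zhang, R., and Hinton, G. Analog bits: Generating discrete data using diffusion models with self-conditioning. ICLR, 2023.

Costa, M. A new entropy power inequality. *IEEE Trans. Inf. Theory* 31, 1985.

Davis, O. et al. On the design space of continuous diffusion language models. arXiv:2610.13834, 2026.

Dieleman, S. et al. Continuous diffusion for categorical data. arXiv:2211.15089, 2022.

Graves, A., Srivastava, R. K., Atkinson, T., and Gomez, F. Bayesian flow networks. arXiv:2308.07037, 2023.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.

Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. NeurIPS, 2020.

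Kou, Y. and Wang, Y. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

Lavenant, H. and Zanella, G. Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint, 2025.

Méasson, C., Montanari, A., Richardson, T., and Urbanke, R. The generalized area theorem and some of its consequences. *IEEE Trans. Inf. Theory* 55, 2009.

Mentzer, F., Minnen, D., Agustsson, E., and Tschannen, M. Finite scalar quantization: VQ-VAE made simple. ICLR, 2024.

Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory* 55, 2009.

Popov, V., Gu, W., Sadekova, T., Aparin, G., and Yermekova, A. Optimality of FSQ tokens for continuous diffusion for categorical data with application to text-to-speech. arXiv:2606.09962, 2026.

*Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482, 2026.

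*Settling the query complexity of diffusion model sampling.* arXiv:2612.31494, 2026.

Slepian, D. and Wolf, J. Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory* 19, 1973.

Wainwright, M. J. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

Wyner, A. The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 21, 1975.

Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## Appendix A. Proof of Theorem 4.1: Upper Bound

Fix $P$ and $Q$. Let $\iota$ be an independent uniform position. For $t>0$, let $\mathcal U^P_t$ be generated by $\iota$ and by the paths $(Z_{u,i})_{u\le t}$ for $i\ne\iota$. Since $X_\iota\sim p$, this is a context for $X_\iota$. We first show that the bridge sampler with a fixed schedule $S$ satisfies
$$\frac1NKL(P\,\|\,\hat P)\le J(\mathcal U^P,S)+\sum_{s\in S}\mathcal L_s.\tag{7}$$

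The sequence $(\mathbf Z_{s_0},\dots,\mathbf Z_{s_k},\mathbf X)$ is a Markov chain. By data processing and the chain rule, $KL(P\|\hat P)$ is at most the sum of the expected divergences between its transitions and those of the sampler.

Consider step $j$. Put $\mathbf Y=\mathbf Z_{s_{j+1}}-\mathbf Z_{s_j}$ if $j<k$, and $\mathbf Y=\mathbf X$ if $j=k$. Both the true transition and the sampler obtain $\mathbf Y$ by passing tokens through the same channel, independently across positions. For $j\ge1$, the expected divergence is therefore at most
$$\sum_iI(X_i;Y_i\mid\mathbf Z_{s_j})-I(\mathbf X;\mathbf Y\mid\mathbf Z_{s_j})+N\mathcal L_{s_j}.$$
The first two terms give the divergence between the conditional law of $\mathbf Y$ and the product of its marginals. The last term bounds the errors in those marginals, by data processing.

For $j=0$, let $\hat P_Y$ be the channel output law for input $p$. The divergence equals
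$$\sum_i\mathbb E\,KL(\operatorname{Law}(Y_i\mid X_i)\,\|\,\hat P_Y)-I(\mathbf X;\mathbf Y)=N\big(h(0)-h(s_1)\big)-I(\mathbf X;\mathbf Y),$$
because $P$ has frequencies $p$. In both cases, (1) shows that the information terms equal
$$\frac N2\int_{s_j}^{s_{j+1}}[M(s_j,s)-M(s,s)]\,ds.$$
Summing over $j$ proves (7).

It remains to choose a schedule without knowing $P$. Fix $\delta>0$ and a multiple $L$ of $\delta$. Consider the cells $C_a=(a\delta,(a+1)\delta]$ for $1\le a\le L/\delta$. The sampler chooses uniformly a set of at most $K$ cells. It then draws one level in each chosen cell from $\nu$ conditioned on that cell.

Given any schedule $S$, consider the choice consisting of the cells $C_{\lceil s/\delta\rceil}$ with $s\in S$ and $s\le L$. Every resulting schedule $S'$ has a point within distance $2\delta$ to the right of each such $s$. Hence $s^-_{S'}\ge s^-_S$ on $[0,L]$ outside a set of length at most $2K\delta$, and
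$$J(\mathcal U^P,S')\le J(\mathcal U^P,S)+K\delta\,m(0)+h(L).$$
This choice has probability at least $2^{-L/\delta}$. By (7) and convexity of KL, the randomized sampler satisfies
$$\frac1NKL(P\,\|\,\hat P)\le\inf_SJ(\mathcal U^P,S)+K\delta\,m(0)+h(L)+\frac{K\eta}{\min_a\nu(C_a)}+\frac{L\log2}{\delta N}.$$
Bound the first term by the right side of (5). Then let $N\to\infty$, next $\eta\to0$, and finally $\delta\to0$ and $L\to\infty$. $\square$

## Appendix B. Proof of Theorem 4.1: Lower Bound

Fix a context $\mathcal U$ and $\varepsilon\in(0,1/2)$. Apart from the random tree and the objects built from it, nothing below depends on $N$. The notation $o(1)$ refers to $N\to\infty$.

### B.1. Reduction to a finite context

**Lemma B.1.** *There are times $0<t_1<\dots<t_D$ and finite-valued variables $U_1,\dots,U_D$ such that:*

1. *$X$ is a function of $U_{\le D}$;*
2. *$0<I(X;U_l\mid U_{<l})\le\varepsilon$ for every $l$;*
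3. *$\mathcal U'_t=\sigma(U_l:t_l\le t)$ is a context, and $J(\mathcal U',S)\ge J(\mathcal U,S)-3\varepsilon$ for every $S$.*

*Proof.* Choose $L$ with $h(L)\le\varepsilon$, and choose $\delta$ with $\delta\,m(0)\le\varepsilon$ and $L/\delta$ an integer. For $1\le a<L/\delta$, let $Y_a$ be a finite quantization of the posterior vector $\operatorname{Law}(X\mid\mathcal U_{a\delta})$. By martingale convergence, it can be taken so fine that
$$\operatorname{mmse}(X\mid Y_a,Z_{a\delta})\le M(a\delta,a\delta)+\varepsilon/L.$$
Put $Y_{L/\delta}=X$.

Take an integer $\lambda\ge H/\varepsilon$ and an independent uniform label $\beta\in\{0,\dots,\lambda-1\}$. Reveal $\beta$ at time $\delta/2$. At time $(a+b/\lambda)\delta$, for $0\le b<\lambda$, reveal $Y_a$ if $\beta=b$ and a blank symbol otherwise. Each revelation carries conditional information at most $H/\lambda\le\varepsilon$ about $X$.

Let $M'$ belong to this context. For $s<L$ we have $M'(s^-,s)\ge M(s^-,s)$, since $\beta$ is independent. Also, $Y_a$ is known by time $(a+1)\delta$. Thus $M'(s,s)\le M(u,u)+\varepsilon/L$ with $u=\max(s-2\delta,0)$, and
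$$\int_0^L[M'(s,s)-M(s,s)]\,ds\le2\delta\,m(0)+\varepsilon.$$
The range $s\ge L$ contributes at most $h(L)$ to $J(\mathcal U,S)$. This proves property 3.

Finally, postpone each revelation that carries zero conditional information and merge it with the next one, or delete it if it is last. This changes no posterior of $X$ and gives strict positivity in property 2. $\square$

Put $t_0=0$, $t_{D+1}=\infty$, and
$$J_*=\inf_{|S|\le K}J(\mathcal U',S),\qquad H_l(s)=H(U_l\mid U_{<l},Z_s),\qquad r_l=H_l(t_l).$$
With $m_l(s)=\operatorname{mmse}(X\mid U_{\le l},Z_s)$, identity (1) gives
$$H_l(s)-H_l(\infty)=I(X;U_l\mid U_{<l},Z_s)=\frac12\int_s^\infty(m_{l-1}-m_l)\le\varepsilon.\tag{8}$$

Each $H_l$ is strictly decreasing. Indeed, suppose $H_l(a)=H_l(b)$ with $a<b<\infty$. Then $Z_b-Z_a$ is independent of $U_l$ given $(U_{<l},Z_a)$. Its conditional law is a Gaussian mixture with distinct centres, and such a mixture determines its weights. So the posterior of $X$ given $(U_{\le l},Z_a)$ does not depend on $U_l$. Dividing by the positive likelihood of $Z_a$ gives $I(X;U_l\mid U_{<l})=0$, a contradiction.

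For a schedule $S$, let $\bar t_l$ be the smallest point of $S\cup\{\infty\}$ that is at least $t_l$. The condition $t_l\le s<\bar t_l$ is equivalent to $s^-<t_l\le s$. Applying (8) and telescoping in $l$, we obtain
$$\sum_l\big[r_l-H_l(\bar t_l)\big]=\frac12\int_0^\infty\sum_{l:\ s^-<t_l\le s}\big(m_{l-1}(s)-m_l(s)\big)\,ds=J(\mathcal U',S).\tag{9}$$

### B.2. The data distribution

Let $(\mathbf X,\mathbf U,\mathbf Z)$ consist of $N$ independent copies of $(X,U_{\le D},Z)$. Write $\pi$ for probabilities under this product law. Form the tree whose nodes at depth $l$ are the possible values $\mathbf u_{\le l}$ of $\mathbf U_{\le l}$.

A *marking* $\omega$ declares each non-root node open ($\omega=1$) or closed ($\omega=0$). We use two laws for it.

- Under $\mathbb P_0$, the marks are independent, and a node at depth $l$ is open with probability $e^{-Nr_l}$.
- Under $\mathbb P$, we draw such a marking independently of $(\mathbf X,\mathbf U,\mathbf Z)$ and then open every node on the path $\mathbf U$.

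The data law is $P_\omega=\operatorname{Law}_{\mathbb P}(\mathbf X\mid\omega)$. Given $\omega$, the process $\mathbf Z$ is the diffusion for this law.

**Lemma B.2.** *Let $0\le j<D$ and $F=(X_i,\mathbf Z_{t_j})$. Under $\mathbb P$, we have $I(F;\omega\mid\mathbf U_{\le j})=o(1)$ uniformly in $i$. Moreover, the laws of $\omega$ under $\mathbb P$ and $\mathbb P_0$ are at total variation distance $o(1)$.*

*Proof.* As a reference law, take $\mathbb P_0$ with the path to $\mathbf U_{\le j}$ opened. The law of $\omega$ given $(F,\mathbf U_{\le j})$ has density
$$\Lambda=\sum_{\mathbf u}\pi(\mathbf u\mid F,\mathbf U_{\le j})\prod_{l>j}e^{Nr_l}\omega(\mathbf u_{\le l})$$
with respect to it. The reference law does not depend on $F$, so the mutual information is at most $\mathbb E\log\Lambda$.

Condition on $(F,\mathbf U)$. If the last common node of $\mathbf u$ and $\mathbf U$ has depth $l\ge j$, the product has expectation $e^{N(r_{j+1}+\dots+r_l)}$. Hence
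$$\mathbb E[\Lambda\mid F,\mathbf U]\le1+\sum_{l>j}e^{\Sigma_l},\qquad\Sigma_l=\sum_{a=j+1}^l\big[Nr_a+\log\pi(\mathbf U_a\mid F,\mathbf U_{<a})\big].$$
Each logarithm is a sum over positions. Drop the nonpositive terms of position $i$. What remains is a constant plus a sum of $N-1$ i.i.d. variables with mean
$$\sum_{a=j+1}^l\big[H_a(t_a)-H_a(t_j)\big]<0.$$
These variables have finite fourth moments, because the alphabets are finite and $x\log^4x$ is bounded on $(0,1]$. So for large $N$ we have $\Sigma_l\le-cN+\xi$, where $c>0$ and $\mathbb E\xi^4=O(N^2)$. It follows that
$$\mathbb E\log(1+e^{\Sigma_l})\le e^{-cN/2}+\mathbb E\big[(1+\xi)\mathbf 1_{\xi>cN/2}\big]=O(1/N).$$
Jensen's inequality now gives $\mathbb E\log\Lambda\le\sum_{l>j}\mathbb E\log(1+e^{\Sigma_l})=o(1)$.

For $j=0$ the reference law is $\mathbb P_0$. Convexity of KL and Pinsker's inequality then give the second claim. $\square$

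### B.3. The network

Choose $\zeta>0$ with $D\zeta\le\varepsilon$ and $H_l(t_{l+1})+2\zeta\le r_l$ for all $l<D$. For $s\in(0,\infty]$, call a node $\mathbf u_{\le l}$ *plausible* for $(\mathbf z,s)$ if
$$\pi(\mathbf u_l\mid\mathbf u_{<l},\mathbf Z_s=\mathbf z)\ge e^{-N(H_l(s)+\zeta)}.$$
A node at depth $l-1$ has at most $e^{N(H_l(s)+\zeta)}$ plausible children.

The *search* for $(\mathbf z,s)$ starts at the root. At each node it reaches, it reads the marks of all plausible children in a fixed order, and it moves on to every open one. Every node reached has positive conditional probability, so the search is well defined.

The network $Q^\omega$ acts as follows. For $t_j\le s<t_{j+1}$, it runs the search to depth $d=\max(j-1,0)$. If exactly one node $\mathbf u_{\le d}$ is reached at that depth, it returns
$$Q^\omega_i(\cdot\mid\mathbf z,s)=(1-\varepsilon)\,\pi(X_i=\cdot\mid\mathbf u_{\le d},\mathbf Z_s=\mathbf z)+\varepsilon/V.$$
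Otherwise it returns uniform distributions.

**Lemma B.3.** *For large $N$, the excess loss of $Q^\omega$ for $P_\omega$ has $\mathbb P$-expectation at most $5\varepsilon$.*

*Proof.* All estimates in this proof are uniform in $s$. By Chebyshev's inequality, the whole path $\mathbf U$ is plausible for $(\mathbf Z_s,s)$ with probability $1-O(1/N)$. The variances involved are bounded in terms of the alphabet sizes alone, also for $s=\infty$.

For $1\le l\le d$ we have $s\ge t_{l+1}$. So the probability that $\mathbf U_{<l}$ has an open plausible child off the path is at most $e^{N(H_l(s)+\zeta-r_l)}\le e^{-N\zeta}$. Hence the search returns $\mathbf U_{\le d}$ with probability $1-o(1)$. Since $Q^\omega_i\ge\varepsilon/V$ everywhere, the mean cross-entropy at position $i$ is at most
$$H(X\mid U_{\le d},Z_s)+2\varepsilon+o(1).$$

The mean optimal cross-entropy is $H(X_i\mid\mathbf Z_s,\omega)$. With $d'=\min(j+1,D)$, we claim that it is at least
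$$H(X\mid U_{\le d'},Z_s)-o(1).$$
If $d'=D$, this entropy is zero and there is nothing to prove. Otherwise, condition also on $\mathbf U_{\le d'}$. Since $s<t_{d'}$, data processing and Lemma B.2 give
$$I(X_i;\omega\mid\mathbf Z_s,\mathbf U_{\le d'})\le I(X_i,\mathbf Z_{t_{d'}};\omega\mid\mathbf U_{\le d'})=o(1),$$
which proves the claim.

Finally $d'-d\le2$, so by (8) the two entropies differ by at most $2\varepsilon$. Integrate over $\nu$. $\square$

### B.4. No sampler finds the data

Let $T_\omega$ be the set of $\mathbf x\in E^N$ for which the search for $(\mathbf x,\infty)$ reaches depth $D$. Under $\mathbb P$, the path $\mathbf U$ is open and is plausible with probability $1-o(1)$. Therefore
$$\mathbb E\,P_\omega(T_\omega)=1-o(1).\tag{10}$$

**Lemma B.4.** *Let $\hat P_\omega$ be the output law of a $K$-step sampler run with $Q^\omega$. For large $N$, uniformly over samplers,*
$$\mathbb E_0\,\hat P_\omega(T_\omega)\le e^{-N(J_*-2\varepsilon)}.$$

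*Proof.* Draw $\omega$ from $\mathbb P_0$ and run the sampler. Then run one more search, to depth $D$, for its output and $s=\infty$. This experiment learns about $\omega$ only by reading marks during searches. Number the children of each node in the order in which their marks are first read.

Say that a tuple $(i_1,\dots,i_D)$ *succeeds* if child $i_1$ of the root is read and open, child $i_2$ of that node is read and open, and so on. A mark is read only after its parent has been reached, and at its first reading it is independent of the past. So each fixed tuple succeeds with probability at most $e^{-N\sum_lr_l}$.

Let $S$ be the random set of levels called. Depth $l$ is examined only by searches with $s\ge t_l$, hence with $s\ge\bar t_l$. Thus each node at depth $l-1$ has at most $(K+1)e^{N(H_l(\bar t_l)+\zeta)}$ children read. If the output lies in $T_\omega$, some tuple succeeds, and by (9) it satisfies
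$$\prod_li_l\le W:=(K+1)^D\exp\Big(N\Big[\sum_lr_l-J_*+\varepsilon\Big]\Big).$$
The number $W$ is deterministic, even though $S$ is chosen adaptively.

There are at most $W(1+\log W)^{D-1}$ tuples of positive integers with product at most $W$. A union bound gives probability at most $e^{-N(J_*-\varepsilon)+o(N)}$. $\square$

The same proof applies to $e^{o(N)}$ calls at $K$ distinct levels. Only the factor $K+1$ changes.

### B.5. Completion of the proof

Given a large length $N'$, put $N=\lfloor(1-\varepsilon)N'\rfloor$ and use the construction above on the first $N$ positions. On the remaining positions, let the network return the single-token posterior computed from the prior $p$. Those answers do not depend on $\omega$. So Lemma B.4 applies to the first $N$ output tokens of any sampler for length $N'$.

Fix such a sampler, and let $\bar p_\omega$ be the frequencies of $P_\omega$. With $\mathbb P$-probability $1-o(1)$,
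$$\hat P_\omega(T_\omega)\le e^{-N(J_*-3\varepsilon)},\qquad P_\omega(T_\omega)\ge1-\varepsilon,\qquad\|\bar p_\omega-p\|_1\le N^{-1/4}.$$
The first bound follows from Lemma B.4, Markov's inequality and the second claim of Lemma B.2. The second follows from (10). For the third, $\bar p_\omega$ is the conditional mean of the empirical distribution of the i.i.d. sequence $\mathbf X$, so $\mathbb E\|\bar p_\omega-p\|_1=O(N^{-1/2})$.

By Lemma B.3, the excess loss on the first $N$ positions is at most $10\varepsilon$ with probability at least $1/2$. Fix an $\omega$ with all four properties.

Fill the remaining positions with independent tokens of law
$$p'=p+\frac N{N'-N}(p-\bar p_\omega).$$
For large $N$ this is a probability vector. The resulting law $P$ on $E^{N'}$ has frequencies exactly $p$. By the chain rule, the excess loss at each new position is at most $KL(p'\|p)=o(1)$. Thus $\mathcal L\le11\varepsilon$, and the pair is admissible in (3) whenever $11\varepsilon\le\eta$.

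Data processing for the event $T_\omega$ gives
$$KL(P\,\|\,\hat P)\ge P_\omega(T_\omega)\log\frac1{\hat P_\omega(T_\omega)}-\log2\ge(1-\varepsilon)N(J_*-3\varepsilon)-\log2.$$
Recall that $J_*\ge\inf_SJ(\mathcal U,S)-3\varepsilon$. Divide by $N'$, let $N'\to\infty$ and then $\varepsilon\to0$, and take the supremum over $\mathcal U$. $\square$

## Appendix C. Proof of Theorem 4.2

Write $t^+$ for the first point of $S\cup\{\infty\}$ that is greater than $t$.

**Lemma C.1.** *Let $f(t,s)$ be nondecreasing in both arguments, and let $v\in\mathbb R$. The set $\{s:f(s^-,s)\le v<f(s,s)\}$ is empty or lies in $[t,t^+)$, where $t=\inf\{s:f(s,s)>v\}$ does not depend on $S$.*

*Proof.* Every point of the set is at least $t$. If $s\ge t^+$, then $s^->t$, so $f(s^-,s)\ge f(s^-,s^-)>v$. $\square$

Fubini's theorem gives
$$J(\mathcal U,S)=\frac12\int_0^{m(0)}|A_v|\,dv,\qquad A_v=\{s:M(s,s)<v\le M(s^-,s)\}.\tag{11}$$
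On $A_v$ we have $m(s)\ge v$. Lemma C.1, with $f=-M$, shows that $A_v$ lies in a single interval of the schedule.

**Upper bound.** Take any $(k_j)$ with sum at most $K$. For each $j$, put into $S$ the $\lfloor k_j\rfloor$ points that divide $[0,2^{j+2}]$ into equal parts. If $m(2^{j+2})<v\le m(2^{j+1})$, then $A_v\subset[0,2^{j+2}]$, so
$$|A_v|\le\frac{2^{j+2}}{1+\lfloor k_j\rfloor}\le\frac{2^{j+3}}{1+k_j}.$$
By (1), this range of $v$ has length at most $m(2^{j+1})\le2^{1-j}I_j$. Hence $J\le8\sum_jI_j/(1+k_j)$ for every context.

**Lower bound.** Let $c$ be independent and uniform on $[1,8]$. Let $Z'$ be a second diffusion of the same token with independent noise. At time $t>0$, reveal $c$ and the path of $Z'$ up to time $ct$. Then $M(t,s)=\mathbb E\,m(s+ct)$.

Put $d=s-s^-\in[0,s]$. Since $c\ge1$ and $s+cs$ is uniform on $[2s,9s]$,
$$M(s^-,s)-M(s,s)\ge\frac1{7s}\int_{2s}^{9s}[m(y-d)-m(y)]\,dy\ge\frac d{7s}\,[m(2s)-m(8s)].$$
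Let $\Delta_j=m(2^j)-m(2^{j+1})$, and let $n_j$ be the number of points of $S$ in $(2^{j-2},2^{j-1})$. On this interval $m(2s)-m(8s)\ge\Delta_j$, and the integral of $d$ over it is at least $4^{j-2}/(2(1+n_j))$. Therefore
$$J\ge\frac1{224}\sum_j\frac{2^j\Delta_j}{1+n_j}.$$

Set $k_j=\frac14\sum_{i\ge j}2^{(j-i)/2}n_i$. Since $\sum_{a\ge0}2^{-a/2}<7/2$, we have $\sum_jk_j\le K$. Also, $1+k_j\ge\frac142^{(j-i)/2}(1+n_i)$ for $i\ge j$, and $I_j\le2^{j-1}m(2^j)=2^{j-1}\sum_{i\ge j}\Delta_i$. Thus
$$\Gamma_K\le\sum_i\frac{2^i\Delta_i}{1+n_i}\cdot2\sum_{j\le i}2^{(j-i)/2}\le7\cdot224\,J\le1600\,J.$$

**The limit.** For every finite set $A\subset\mathbb Z$, Cauchy–Schwarz gives $\Gamma_K\ge(\sum_{j\in A}\sqrt{I_j})^2/(K+|A|)$. Taking $k_j$ proportional to $\sqrt{I_j}$ gives $\Gamma_K\le(\sum_j\sqrt{I_j})^2/K$. $\square$

## Appendix D. Proof of Theorem 4.3

A schedule divides $[0,\infty]$ into at most $K+1$ intervals $[a,b]$. We evaluate two contexts in (5).

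**Sudden revelation.** Reveal $X$ at an independent time $\Theta$ with $\Pr(\Theta>t)=h(t)/H$. Then $M(t,s)=m(s)h(t)/H$. Since $h'=-m/2$, the interval $[a,b]$ contributes
$$\frac1H\int_a^b-h'(s)\,[h(a)-h(s)]\,ds=\frac{(h(a)-h(b))^2}{2H}.$$
The differences $h(a)-h(b)$ sum to $H$. By Cauchy–Schwarz, $J\ge H/(2(K+1))$.

**A second diffusion.** At time $t$, reveal the path of $Z'$ up to time $t$. Then $M(t,s)=m(t+s)$. By (1), the interval $[a,b]$ contributes
$$\frac{h(2a)+h(2b)}2-h(a+b).$$
The function $e^{-2h/n}$ is concave, because its second derivative is $\frac1n(m'+m^2/n)e^{-2h/n}$, which is nonpositive by (2). This is a form of the inequality of Costa (1985). Concavity at the midpoint of $[2a,2b]$ shows that the contribution is at least
$$\frac n2\log\cosh\frac{h(2a)-h(2b)}n.$$
The case $b=\infty$ follows by taking a limit. The differences again sum to $H$, and convexity of $\log\cosh$ gives the second bound in (6). $\square$

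## Appendix E. Proofs of Theorem 4.4, Corollary 4.5 and Theorem 4.6

Let $w$ be positive and integrable on $(0,\infty)$, with integral $\|w\|$. Draw $\xi$ uniformly from $(0,1)$ and define a random schedule by
$$\int_0^{s_j}w=(j-1+\xi)\frac{\|w\|}K,\qquad j=1,\dots,K.$$
For every fixed $t$,
$$\mathbb E\int_t^{t^+}w\le\frac{\|w\|}{2K}.\tag{12}$$
By Theorem 4.1, a bound on $\mathbb EJ(\mathcal U,S)$ that holds for all contexts is a bound on $\mathcal R_K$.

**Lemma E.1.** *If $w\le1$ and $m\le Aw^\gamma$ for some $\gamma>1$, then*
$$\mathcal R_K\le\frac\gamma{\gamma-1}\cdot\frac{A\|w\|}{4K}.$$

*Proof.* On the set $A_v$ in (11) we have $w\ge(v/A)^{1/\gamma}$. Lemma C.1 and (12) give $\mathbb E|A_v|\le(A/v)^{1/\gamma}\|w\|/(2K)$. Integrate over $0<v\le A$. $\square$

### E.1. Proof of Theorem 4.4(a)

Rescale the grid so that its spacing is $\sqrt{30}$. Then $m(0)\le n/v_0$, where $v_0=2/(15(q-1)^2)$.

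Estimate each coordinate by rounding $Z_s/s$ to the infinite extension of the grid. For a scalar standard normal $G$, the facts $\operatorname{round}(x)^2\le(2x)^8$ and $\mathbb EG^8=105$ give
$$m(s)\le30n\,\mathbb E\operatorname{round}\big(G/\sqrt{30s}\big)^2\le\frac{256\cdot105}{30^3}\,\frac n{s^4}\le\frac n{s^4}.$$

Fix a context and put $\tau(t,s)=n/M(t,s)-s$, allowing the value $+\infty$. This function is nondecreasing in $t$, and by (2) it is nondecreasing in $s$. In particular $\tau\ge\tau(0,0)\ge v_0$. Since $M(t,s)=n\int_{\tau(t,s)}^\infty(s+v)^{-2}dv$,
$$J=\frac n2\int_{v_0}^\infty\int_{C_v}\frac{ds}{(s+v)^2}\,dv,\qquad C_v=\{s:\tau(s^-,s)\le v<\tau(s,s)\}.$$
On $C_v$ we have $s+v\ge n/m(s)\ge s^4$.

Take $w(s)=1/(s+v_0)$ for $s\le1$ and $w(s)=s^{-2}$ for $s>1$. We claim that on $C_v$
$$\frac1{w(s)(s+v)^2}\le\psi(v):=\frac{\mathbf 1_{v\le1}}{4v}+\frac{v_0}{v^2}+\frac1{(1+v)^{3/2}}.$$
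For $s\le1$, the term $s/(s+v)^2$ is at most $1/(4v)$ when $v\le1$ and at most $(1+v)^{-2}$ when $v>1$. The term $v_0/(s+v)^2$ is at most $v_0/v^2$. For $s>1$, use $s^2\le(s+v)^{1/2}$. This proves the claim.

Lemma C.1 with $f=\tau$, together with (12), now gives
$$\mathbb EJ\le\frac{n\|w\|}{4K}\int_{v_0}^\infty\psi\le\frac n{4K}\Big(1+\log\Big(1+\frac1{v_0}\Big)\Big)\Big(3+\frac14\log\frac1{v_0}\Big).$$
Finally, $1+1/v_0\le7.5q^2\le e^3q^2$. So the product of the two brackets is at most $(\log q+2)(\log q+7.5)\le(\log q+5)^2$. $\square$

### E.2. Proof of Theorem 4.4(b) and (c)

For (b), estimate each coordinate of $X\in\{\pm1\}^n$ from its own observation. If the coordinate has prior probabilities $p_\pm$ and posterior probabilities $\pi_\pm$, its error is
$$4\,\mathbb E\,\pi_+\pi_-\le2\,\mathbb E\sqrt{\pi_+\pi_-}=2\sqrt{p_+p_-}\,e^{-s/2}\le e^{-s/2}.$$
Apply Lemma E.1 with $A=n$, $\gamma=2$ and $w=e^{-s/4}$.

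For (c), guess the token from the largest coordinate of $Z_s$. If the true token is $k$, a mistake requires $\max_{j\ne k}G_j-G_k\ge\sqrt s$, and it has squared error 2. The left side is a $\sqrt2$-Lipschitz function of a standard normal vector, with mean at most $\sqrt{2\log V}$. Put $b=\sqrt{2\log V}+2$. Gaussian concentration and the bound $m\le1$ give
$$m(s)\le\exp\big(-(\sqrt s-b)_+^2/4\big).$$
Apply Lemma E.1 with $A=1$ and $w=\exp(-(\sqrt s-b)_+^2/(4\gamma))$. For fixed $\gamma$ we have $\|w\|=b^2+O(b)$. Let $V\to\infty$ and then $\gamma\to\infty$. $\square$

### E.3. Proof of Corollary 4.5

Put $\ell=\log q$, so that $H=n\ell$. We use $\mathcal R_K\le H$ and the inequality $\min(1,a/K)\le(a+1)/(K+1)$.

*Case $q=2$.* Theorem 4.4(b) gives $\mathcal R_K\le3H/K$. Hence $\mathcal R_K\le4H/(K+1)$, which is 8 times the first bound in (6).

*Case $q\ge3$ and $\ell\le5$.* Here $(\ell+5)^2\le36\ell$, so Theorem 4.4(a) gives $\mathcal R_K\le9H/K$. Hence $\mathcal R_K\le10H/(K+1)$, which is 20 times the first bound in (6). In both of these cases the lower bound does not depend on the dimension.

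*Case $\ell>5$.* Theorem 4.4(a) gives $\mathcal R_K\le2n\min\{\ell,\ell^2/(K+1)\}$. On $(0,\infty)$, the function $\log\cosh x/x^2$ decreases and $\log\cosh x/x$ increases. Since $\log\cosh1>2/5$, we get $\log\cosh x\ge\frac25\min(x,x^2)$. The second bound in (6) is therefore at least $\frac n5\min\{\ell,\ell^2/(K+1)\}$, and the ratio is at most 10.

Finally, the ratio of the bound in Theorem 4.4(a) to the second bound in (6) is
$$\frac{(\ell+5)^2}{2K(K+1)\log\cosh\big(\ell/(K+1)\big)}.$$
It does not depend on $n$, and it tends to 1 when $\ell\to\infty$ and $K/\ell\to\infty$. $\square$

### E.4. Proof of Theorem 4.6

Token $k$ has $\ell=\lfloor\log_2k\rfloor$ nonzero coordinates. Since $k\le1/p_k$, we have $\mathbb E\ell\le H/\log2$. Put $x=e^{-s/32}$. We show that
$$m(s)\le4(1+\mathbb E\ell)\,x.\tag{13}$$
If $x>1/4$, the estimator 0 has error $\mathbb E\ell$ and proves (13). So assume $x\le1/4$.

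Round each coordinate of $Z_s/s$ to the nearest element of $\{-1,0,1\}$. Given the token, the rounding errors are independent, and each has probability at most $e^{-s/8}=x^4$. Keep rounded coordinate $i$ if at least half of the first $i$ rounded coordinates are nonzero. Otherwise replace it by 0.

- For $i\le\ell$, Markov's inequality shows that the coordinate is replaced with probability at most $2x^4$. So the result is wrong with probability at most $3x^4$, and its squared error is at most 4.
- For $\ell<i\le4\ell$, the result is wrong with probability at most $x^4$, and its squared error is at most 1.
- For $i>4\ell$, a wrong result requires at least $i/4$ rounding errors among the first $i$ coordinates. This has probability at most $2^ix^i$, and the squared error is at most 1.

The total error is at most
$$15\ell x^4+\sum_{i\ge1}(2x)^i\le4(1+\ell)x,$$
which proves (13). Lemma E.1 with $A=4(1+\mathbb E\ell)$, $\gamma=2$ and $w=e^{-s/64}$ gives the stated bound. Optimality for $H\ge\log2$ follows from the first bound in (6). $\square$
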